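\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Affine Formulas for Matrix Polynomials with Specified Eigenvalues and for Static Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A perturbation of the constant coefficient of an $n\times n$ monic matrix polynomial of degree $m\geq 2$
can change only the lowest $m(n-1)+1$ coefficients of its determinant. We prove that, for a generic
polynomial over any infinite field with $m\leq \frac12\sqrt n-1$, all of them can be specified by a
perturbation that is an affine function of the specified values. The perturbation is found by solving
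linear equations. Over subfields of $\C$, a generic polynomial has no such formula when $n\geq 25$ and
$m\geq\sqrt n+11$, although over $\R$ and $\C$ the problem stays generically solvable up to $m=n-1$.
Pole placement by static output feedback has a similar threshold. A generic system with $N$ states,
$q$ inputs and $p\geq q$ outputs admits a gain that is affine in the closed-loop characteristic polynomial if
$N\leq\frac12 p\sqrt q-q$. Over subfields of $\C$ it admits none if $N>p\sqrt q+p+q$.
\end{abstract}

\section{Introduction}

We ask how many eigenvalues of a matrix polynomial can be specified by changing its constant coefficient,
and when the change can be written down by linear algebra. Let
\[
	P(\lambda):=\sum_{j=0}^m\lambda^jA_j,\qquad A_j\in\F^{n\times n},\quad m\geq2,
\]
where $\F$ is an infinite field and $A_m$ is invertible. After multiplication by $A_m^{-1}$ we may take
$A_m=I$, and we do so throughout. Denote by $\Pi_d$ the scalar polynomials of degree at most $d$.
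For each $\Delta\in\F^{n\times n}$, the determinant of $P+\Delta$ lies in the affine space
\[
	{\mathcal T}(P):=\det P+\Pi_{m(n-1)}.
\]
An \emph{affine formula} for $P$ is an affine map $f\mapsto\Delta(f)$ such that
\begin{equation}\label{eq:formula}
	\det\left(P+\Delta(f)\right)=f\qquad\text{for all } f\in{\mathcal T}(P).
\end{equation}
Its image is a flat family of perturbations on which the determinant, a polynomial of degree $n$ in $\Delta$,
becomes an affine bijection. For the pencil $\lambda I$, the companion matrices provide such a family.

The question arises from the work of Karow and Mengi \cite{KM}. For $\F=\C$ and a finite nonempty set
${\mathbb S}\subset\C$, they study the distance
\[
	\tau_r({\mathbb S}):=\inf\left\{\|\Delta\|_2\;\;|\;\;P+\Delta\text{ has at least $r$ eigenvalues in }{\mathbb S}\right\},
\]
where eigenvalues are counted with algebraic multiplicity. They bound it from below by an optimized singular value,
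and prove equality under two assumptions. One of these requires an $n\times r$ matrix to have rank $r$.
Hence the equality does not cover $n<r\leq mn$, and in that range even the finiteness of the distance is left
undecided. For later work on such distances see \cite{DB} and the survey \cite{NP}.

The problem is an instance of pole placement by static output feedback. A \emph{system} is a triple
$T\in\F^{N\times N}$, $B\in\F^{N\times q}$, $C\in\F^{p\times N}$, and a gain $\Delta\in\F^{q\times p}$ produces
the polynomial
\[
	\chi(\Delta):=\det(\lambda I-T+B\Delta C).
\]
By transposition we may assume $p\geq q$. An affine formula for a system is an affine map with
$\chi(\Delta(f))=f$ for all monic $f$ of degree $N$. A property holds for a \emph{generic} system, or a generic
monic matrix polynomial, if it holds outside the zero set of a nonzero polynomial in the entries. The systems that come
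from matrix polynomials satisfy $CB=0$, so results on generic systems do not apply to them.

For generic systems the existence of a gain is well understood. Every $f$ is attained over $\C$ if and only if
$N\leq pq$, by Brockett and Byrnes \cite{BB}; see \cite{GR} for other algebraically closed fields. Over $\R$
the condition $N<pq$ suffices, by Wang \cite{Wang92}; see also \cite{RSW}. These proofs rest on intersection theory or
on the implicit function theorem. The linearization of Leventides and Karcanias \cite{LK} is exact only in a limit.
For individual systems the problem is NP-hard \cite{Fu}.

Exact solutions by linear algebra have been available in a much smaller range. Gains of rank one give an affine formula for
$N\leq p$, in the manner of Davison \cite{Davison} and Ackermann \cite{Ackermann}. Eigenvector methods, which work
with the roots of $f$, reach Kimura's bound $N\leq p+q-1$ \cite{Kimura}. This bound has been improved several times, for
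instance in \cite{Wang91,Rosenthal,Konigorski}, but to our knowledge exact constructions by linear algebra exceed it by at most a
logarithmic factor.

We determine the range in which affine formulas exist generically, up to a factor that tends to two.
For systems the threshold has order $p\sqrt q$, so that it grows like $p^{3/2}$ when $p=q$. For matrix polynomials it is
reached when $m$ has order $\sqrt n$. The constructions work over every infinite field, and the nonexistence results over
every subfield of $\C$.

Section \ref{sec:rank} gives a rank condition under which $\chi$ is affine on a large family of gains.
In Section \ref{sec:derivation} we enforce this condition by a preliminary gain, and then bound the rank of any direction along
which $\chi$ can be affine. The outcome is Theorems \ref{thm:poly} and \ref{thm:system}.
Section \ref{sec:distance} returns to the distance $\tau_r({\mathbb S})$, and Section \ref{sec:examples} contains examples.
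A dimension estimate used for the nonexistence results is proved in the appendix.

\section{Rank condition for affine dependence of the determinant}\label{sec:rank}

For a system and a gain, put
\[
	G_\Delta(\lambda):=C(\lambda I-T+B\Delta C)^{-1}B.
\]
The identity $\det(I+XY)=\det(I+YX)$ gives
\begin{equation}\label{eq:det}
	\chi(\Delta+UV^T)=\chi(\Delta)\,\det\left(I+V^TG_\Delta U\right).
\end{equation}
A monic polynomial $P$ corresponds to the companion system with $N=mn$, $p=q=n$ and
\begin{equation}\label{eq:companion}
	T=\left[\begin{array}{cccc}0&I&&\\&&\ddots&\\&&&I\\-A_0&-A_1&\dots&-A_{m-1}\end{array}\right],\quad
	B=\left[\begin{array}{c}0\\\vdots\\0\\I\end{array}\right],\quad
	C=\left[\begin{array}{cccc}I&0&\dots&0\end{array}\right].
\end{equation}
For this system $\chi(\Delta)=\det(P+\Delta)$ and $G_\Delta=(P+\Delta)^{-1}$ \cite{GLR}.

The nonlinear terms in (\ref{eq:det}) vanish when $V^TG_\Delta U$ has rank one as a rational matrix. This can happen
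even though $UV^T$ has large rank.

\begin{lemma}\label{lem:affine}
Let $a,e\geq1$, and suppose that $\Delta_0\in\F^{q\times p}$, $V\in\F^{p\times b}$ and $u_1,\dots,u_a\in\F^q$ satisfy
\begin{equation}\label{eq:chain}
	V^TG_{\Delta_0}\left(\lambda^eu_i-u_{i+1}\right)=0,\qquad 1\leq i<a.
\end{equation}
Define the polynomial vector $y:=\chi(\Delta_0)V^TG_{\Delta_0}u_1$. Then, for all $g_1,\dots,g_a\in\F^b$,
\begin{equation}\label{eq:linear}
	\chi\Big(\Delta_0+\sum_{i=1}^au_ig_i^TV^T\Big)=\chi(\Delta_0)+\sum_{i=1}^a\lambda^{(i-1)e}g_i^Ty.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq:det}) the left side equals $\chi(\Delta_0)\det(I+K)$, where
\[
	K_{ij}=g_i^TV^TG_{\Delta_0}u_j=\frac{(g_i^Ty)\,\lambda^{(j-1)e}}{\chi(\Delta_0)}.
\]
The matrix $K$ has rank at most one, so $\det(I+K)=1+{\rm tr}\,K$.
\end{proof}

Equation (\ref{eq:linear}) resembles the linear equation by which Brasch and Pearson \cite{BP} place poles with a
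dynamic compensator. There the polynomial multipliers are supplied by the states of the compensator. Here they are supplied
by states of the given system.

Let $D$ be the number of coefficients to be specified, so that $D=m(n-1)+1$ for a matrix polynomial and $D=N$ for a
system. Lemma \ref{lem:affine} yields an affine formula as soon as
\begin{equation}\label{eq:span}
	{\rm span}\left\{\lambda^{(i-1)e}y_l\;\;|\;\;1\leq i\leq a,\;1\leq l\leq b\right\}=\Pi_{D-1}.
\end{equation}
Indeed, the linear map $(g_i)\mapsto\sum_i\lambda^{(i-1)e}g_i^Ty$ then has a right inverse, which we apply to
$f-\chi(\Delta_0)$.

\begin{lemma}\label{lem:sumset}
If $D\geq ae$ and $b\geq e\lceil D/(ae)\rceil$, then (\ref{eq:span}) holds for some vector $y$ whose entries lie in
$\Pi_{D-1-(a-1)e}$.
\end{lemma}
\begin{proof}
Write $\{0,\dots,D-1\}$ as a union of $\lceil D/(ae)\rceil$ possibly overlapping runs of $ae$ consecutive integers.
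Take the monomials whose exponents are the first $e$ members of each run, and let any remaining entries of $y$ be zero.
\end{proof}

To show that a construction succeeds generically, we will exhibit one input on which it succeeds. These inputs are built
from the shift matrix $J$. With $\epsilon_0,\dots,\epsilon_{N-1}$ the standard basis of $\F^N$, it is defined by
$J\epsilon_j=\epsilon_{j+1}$ and $J\epsilon_{N-1}=0$. The next lemma is the usual recovery of a matrix polynomial from a
standard pair \cite{GLR}.

\begin{lemma}\label{lem:model}
Let $N=mn$ and $C=[\,c_0\;\dots\;c_{N-1}\,]\in\F^{n\times N}$. Suppose that the matrix ${\mathcal O}$ with block rows
$C,CJ,\dots,CJ^{m-1}$ is invertible. Then there is a monic $Q$ of degree $m$ with $\det Q=\lambda^N$ and the following
properties.
\begin{enumerate}
	\item[\bf (1)] $QC(\lambda I-J)^{-1}$ is a polynomial matrix of degree at most $m-1$.
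	\item[\bf (2)] If $t+m\leq N$ and $c_t=\dots=c_{t+m-2}=0$, then
	\[
		Q^{-1}c_{t+m-1}=\sum_{j=t}^{N-1}\lambda^{t-1-j}c_j.
	\]
\end{enumerate}
\end{lemma}
\begin{proof}
As ${\mathcal O}$ is invertible, there are matrices $Q_j$ with $Q_m=I$ and $\sum_{j=0}^mQ_jCJ^j=0$. Put
$Q=\sum_j\lambda^jQ_j$. Its companion matrix is ${\mathcal O}J{\mathcal O}^{-1}$, so $\det Q=\lambda^N$. Part (1) follows from
\[
	QC(\lambda I-J)^{-1}=\sum_{j=0}^mQ_jC(\lambda^jI-J^j)(\lambda I-J)^{-1}.
\]
The sum in (2) is $C(\lambda I-J)^{-1}\epsilon_t=\lambda^{-m}c_{t+m-1}+O(\lambda^{-m-1})$. Its product with $Q$ is a
polynomial by (1), and therefore equals $c_{t+m-1}$.
\end{proof}

\section{Derivation of the Affine Formula and of its Range}\label{sec:derivation}

\subsection{Construction for Matrix Polynomials}\label{sec:poly}

Assume $n\geq4m^2+6m$, and set
\[
	a=e=2m,\qquad L=(a-1)e,\qquad b=n-(a-1)(m+1),\qquad D=m(n-1)+1.
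\]
Then $D\geq ae$ and
\[
	e\lceil D/(ae)\rceil\leq D/a+e\leq n/2+2m\leq b,
\]
so Lemma \ref{lem:sumset} applies. Fix linearly independent vectors
\begin{equation}\label{eq:data}
	u_1,\dots,u_a,\quad v_1,\dots,v_{a-1},\quad w_2,\dots,w_b\;\in\;\F^n,
\end{equation}
for instance distinct columns of the identity matrix. There are $2(a-1)+b\leq n$ of them. Put $w_1:=u_a$.

Expand $P^{-1}=\sum_{j\geq0}\lambda^{-m-j}R_j$ at infinity, and define
\begin{equation}\label{eq:zi}
	z_i(\lambda):=v_i+\sum_{j=0}^{m-1}\lambda^{m-j}R_ju_i,\qquad1\leq i<a.
\end{equation}
Since $\lambda^{2m}P^{-1}u_i-z_i=O(1)$, the polynomial vector $\lambda^{2m}u_i-Pz_i$ has degree at most $m$.
Let $S$ be the $n\times n$ matrix whose columns are the $(a-1)(m+1)$ coefficient vectors of $z_1,\dots,z_{a-1}$, followed by
$w_1,\dots,w_b$. If $S$ is invertible, then comparing coefficients in
\begin{equation}\label{eq:delta0}
	\Delta_0z_i=\lambda^{2m}u_i-u_{i+1}-Pz_i\quad(1\leq i<a),\qquad\Delta_0w_l=0\quad(1\leq l\leq b)
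\end{equation}
determines a unique constant matrix $\Delta_0$. Let $V^T$ consist of the last $b$ rows of $S^{-1}$. Then
\[
	V^T(P+\Delta_0)^{-1}(\lambda^eu_i-u_{i+1})=V^Tz_i=0,
\]
which is (\ref{eq:chain}).

\begin{proposition}\label{prop:poly}
For a generic $P$, the matrix $S$ is invertible and (\ref{eq:span}) holds.
\end{proposition}
\begin{proof}
The entries of $S$ are polynomials in the entries of $A_0,\dots,A_{m-1}$. The coefficients of $y$ are rational functions of
these entries, regular where $\det S\neq0$. By (\ref{eq:linear}), the span in (\ref{eq:span}) is always contained in
$\Pi_{D-1}$. So (\ref{eq:span}) says that a certain matrix has a nonzero minor of order $D$, and it suffices to find one $P$
with both properties.

Let $N=mn$, and let ${\mathcal K}$ be the linear space of matrices $C=[\,c_0\;\dots\;c_{N-1}\,]$ such that
\begin{itemize}
	\item $c_{(i-1)e+j}=0$ for $1\leq i\leq a$ and $0\leq j\leq m-2$, and
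	\item the last $b$ entries of $c_j$ vanish for all $j<L$.
\end{itemize}
Each of the following conditions defines a Zariski open subset of ${\mathcal K}$.
\begin{enumerate}
	\item[\bf (i)] The matrix ${\mathcal O}$ of Lemma \ref{lem:model} is invertible.
	\item[\bf (ii)] The $n-b$ columns $c_{(i-1)e+j}$ with $1\leq i<a$ and $m-1\leq j<e$ form a basis of $\F^{n-b}\oplus0$.
	\item[\bf (iii)] The vector $\widehat y$ formed by the last $b$ entries of $\sum_j\lambda^{N-1-j}c_j$ satisfies
	(\ref{eq:span}).
\end{enumerate}
We check that each subset is nonempty. For (i), let the $l$th row of $C$ be $\epsilon_{lm-1}^T$. The columns that are required
to vanish have indices not congruent to $-1$ modulo $m$. Moreover, $lm-1\geq L$ for $l>n-b$, because $n-b\geq2(a-1)$.
Hence $C\in{\mathcal K}$, and ${\mathcal O}$ is a permutation matrix. The columns in (ii) can be chosen freely in
$\F^{n-b}\oplus0$. In (iii), the entries of $\widehat y$ can be chosen freely in $\Pi_{N-m-L}=\Pi_{D-1-L}$, so
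Lemma \ref{lem:sumset} applies. Since $\F$ is infinite, some $C\in{\mathcal K}$ satisfies all three conditions.

Let $Q$ be the polynomial that Lemma \ref{lem:model} attaches to this $C$. For the moment, run the construction on $Q$ with
\[
	u_i=c_{(i-1)e+m-1},\qquad v_i=c_{ie-1}
\]
in place of the fixed vectors. Part (2) of the lemma gives
\[
	\lambda^NQ^{-1}u_1=\sum_{j=0}^{N-1}\lambda^{N-1-j}c_j,\qquad
	Q^{-1}(\lambda^eu_i-u_{i+1})=\sum_{j=m-1}^{e-1}\lambda^{e-1-j}c_{(i-1)e+j}.
\]
The last polynomial differs from $\lambda^{2m}Q^{-1}u_i$ by $O(\lambda^{-m})$ and has constant term $v_i$. So it is the
vector $z_i$ of (\ref{eq:zi}), and the coefficients of the $z_i$ are the columns in (ii).

By (iii), some entry of $\widehat y$ has degree exactly $D-1-L$. This means that $u_a\notin\F^{n-b}\oplus0$. We can therefore
choose $w_2,\dots,w_b$ so that $S$ is invertible. Then $\Delta_0=0$, and $V^T=[\,0\;\;M\,]$ for an invertible $M$. Hence
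$y=M\widehat y$ satisfies (\ref{eq:span}).

Finally, the vectors $u_i$, $v_i$ and $w_2,\dots,w_b$ just used are distinct columns of $S$. So an invertible $X$ carries them
to the vectors fixed in (\ref{eq:data}). Applied to $P=XQX^{-1}$ and the fixed vectors, the construction produces the matrix
$XS$ and the same $y$.
\end{proof}

\subsection{Construction for Output Feedback}\label{sec:system}

\begin{proposition}\label{prop:system}
Let $e=\lceil N/q\rceil$, and suppose that
\begin{equation}\label{eq:count}
	e\left(a-1+\lceil q/a\rceil\right)\leq p
\end{equation}
for an integer $a$ with $1\leq a\leq q$. Then a generic system has an affine formula.
\end{proposition}
\begin{proof}
Let $u_1,\dots,u_q$ be the standard basis of $\F^q$. Suppose first that $N\leq p$. Generically $C$ is injective and $Bu_1$
is a cyclic vector of $T$. The entries of $C\,{\rm adj}(\lambda I-T)Bu_1$ then span $\Pi_{N-1}$, and we apply
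Lemma \ref{lem:affine} with the single vector $u_1$, $\Delta_0=0$ and $V=I$.

Now suppose that $N>p$, and put $L=(a-1)e$ and $b=p-L$. By (\ref{eq:count}) we have $ae\leq p<N$ and
$b\geq e\lceil N/(ae)\rceil$. So Lemma \ref{lem:sumset} applies with $D=N$.

Assume that the vectors $T^jBu_l$ with $0\leq j<e$ and $(l-1)e+j<N$ form a basis of $\F^N$. Expanding in this basis gives
vectors $\omega_{ij}\in\F^q$ such that
\[
	T^eBu_i-Bu_{i+1}=\sum_{j=0}^{e-1}T^{e-1-j}B\omega_{ij},\qquad1\leq i<a.
\]
Define $x_{i0}=Bu_i$ and $x_{i,j+1}=Tx_{ij}-B\omega_{ij}$, so that $x_{ie}=Bu_{i+1}$. Let $S$ be the $p\times p$ matrix whose
columns are the $L$ vectors $Cx_{ij}$ with $1\leq i<a$ and $0\leq j<e$, in lexicographic order, followed by the last $b$
columns of the identity. Assume that $S$ is invertible. Let $\Delta_0$ map each $Cx_{ij}$ to $\omega_{ij}$ and the other
columns of $S$ to zero, and let $V^T$ consist of the last $b$ rows of $S^{-1}$. Then
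$x_{ij}=(T-B\Delta_0C)^jBu_i$ for $0\leq j\leq e$, and consequently
\[
	G_{\Delta_0}(\lambda^eu_i-u_{i+1})=\sum_{j=0}^{e-1}\lambda^{e-1-j}Cx_{ij}.
\]
This vector is annihilated by $V^T$, so (\ref{eq:chain}) holds.

As before, the two assumptions together with (\ref{eq:span}) define a Zariski open set of systems, and we need one member of
it. Take $T=J$. Let $Bu_l=\epsilon_{(l-1)e}$ if $(l-1)e<N$, and $Bu_l=0$ otherwise. Let the first $L$ rows of $C$ be
$\epsilon_0^T,\dots,\epsilon_{L-1}^T$, and let its other rows vanish in the columns $0,\dots,L-1$. Then the basis above is the
standard one, $\omega_{ij}=0$, $S=I$ and $\Delta_0=0$. The entries
\[
	y_l=\sum_{j=L}^{N-1}C_{L+l,j}\,\lambda^{N-1-j}
\]
can be chosen freely in $\Pi_{N-1-L}$. Lemma \ref{lem:sumset} completes the proof.
\end{proof}

\subsection{Ranks of Affine Directions}\label{sec:ranks}

In this subsection $\F=\C$. We call $E$ an \emph{affine direction at} $\Delta_0$ if $\chi(\Delta_0+tE)$ has degree at most one
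in $t$. Every matrix of rank one is such a direction. We show that each further unit of rank imposes roughly $N$ conditions,
which must be met by the choice of $\Delta_0$ and $E$. The following estimate is proved in the appendix.

\begin{lemma}\label{lem:cone}
Let $\lambda_1,\dots,\lambda_N\in\C$ be distinct. Let ${\mathcal X}_k\subseteq(\C^k\times\C^k)^N$ be the set of tuples
$(x_i,y_i)_{i=1}^N$ for which
\begin{equation}\label{eq:H}
	H(\lambda):=\sum_{i=1}^N\frac{x_iy_i^T}{\lambda-\lambda_i}
\end{equation}
has the property that $\det(I+tH)$ is of degree at most one in $t$. Then
\[
	\dim{\mathcal X}_k\leq Nk+N+k(k-1)/2.
\]
\end{lemma}

We use the lemma as follows. Let $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_N)$, and let $E=UV^T$, where $U$ and $V$ have
$k$ independent columns. By (\ref{eq:det}), $E$ is an affine direction at $0$ for a system
$(\Lambda,\widetilde B,\widetilde C)$ exactly when
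\begin{equation}\label{eq:member}
	(V^T\widetilde C,\widetilde BU)\in{\mathcal X}_k.
\end{equation}
Here the $x_i$ are the columns of $V^T\widetilde C$, and the $y_i^T$ are the rows of $\widetilde BU$.

\begin{proposition}\label{prop:rank_system}
Let $f_0=\prod_{i=1}^N(\lambda-i)$. For a generic system, if $\chi(\Delta_0)=f_0$ and $E$ is an affine direction of rank $k$ at
$\Delta_0$, then
\[
	k(N-p-q)\leq pq.
\]
\end{proposition}
\begin{proof}
Fix $k\geq1$ and $\Lambda={\rm diag}(1,\dots,N)$. Let ${\mathcal I}$ be the variety of tuples
$(E,\Delta_0,X,\widetilde B,\widetilde C)$ in which $X\in\C^{N\times N}$ is invertible and $E$ is an affine direction of rank
$k$ at $0$ for $(\Lambda,\widetilde B,\widetilde C)$. Every system that has a pair $(\Delta_0,E)$ as in the statement is the
image of such a tuple under the map
\[
	B=X\widetilde B,\qquad C=\widetilde CX^{-1},\qquad T=X\Lambda X^{-1}+B\Delta_0C.
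\]
The matrices $E$ of rank $k$ form a variety of dimension $k(p+q-k)$. For fixed $E$, the left side of (\ref{eq:member}) is a
surjective linear function of $(\widetilde B,\widetilde C)$ with values in $\C^{2Nk}$. Lemma \ref{lem:cone} therefore gives
\[
	\dim{\mathcal I}\leq k(p+q-k)+pq+N^2+N(p+q)-Nk+N+k(k-1)/2.
\]
The invertible diagonal matrices $Z$ act freely on ${\mathcal I}$ by
$(X,\widetilde B,\widetilde C)\mapsto(XZ,Z^{-1}\widetilde B,\widetilde CZ)$, without changing $(T,B,C)$. So the image of
${\mathcal I}$ has dimension at most
\[
	\dim{\mathcal I}-N\leq N^2+N(p+q)+pq-k(N-p-q).
\]
If $k$ violates the stated inequality, this is smaller than the dimension $N^2+N(p+q)$ of the space of systems. A generic
system avoids the closures of these finitely many images.
\end{proof}

For matrix polynomials the map in (\ref{eq:member}) is no longer surjective, and we bound its fibers instead.

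\begin{proposition}\label{prop:rank_poly}
For a generic $P$, if $\det(P+\Delta_0)$ has simple roots and $E$ is an affine direction of rank $k$ at $\Delta_0$, then
\begin{equation}\label{eq:rank_poly}
	mk(n-k)\leq n(n+m+2k).
\end{equation}
\end{proposition}
\begin{proof}
Let $N=mn$. Diagonalizing the companion system of $Q=P+\Delta_0$ gives a system $(\Lambda,\widetilde B,\widetilde C)$, where
$\Lambda$ is diagonal with distinct entries and
\begin{equation}\label{eq:triple}
	\widetilde C\Lambda^j\widetilde B=0\quad(0\leq j\leq m-2),\qquad\widetilde C\Lambda^{m-1}\widetilde B=I.
\end{equation}
Conversely, suppose that (\ref{eq:triple}) holds. Let ${\mathcal O}$ have block rows $\widetilde C\Lambda^j$, and let
${\mathcal R}$ have block columns $\Lambda^j\widetilde B$, for $0\leq j<m$. The product ${\mathcal O}{\mathcal R}$ is block
anti-triangular with identity blocks on its anti-diagonal. So both factors are invertible, and $\widetilde C$ is determined by
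$\Lambda$ and $\widetilde B$. The change of basis ${\mathcal O}$ brings the system to the form (\ref{eq:companion}) for a
monic polynomial $Q$, whose coefficients are regular functions of the system.

Fix $k\geq1$. Let ${\mathcal I}$ be the variety of tuples $(E,\Delta_0,\Lambda,\widetilde B,\widetilde C)$ such that $\Lambda$
is diagonal with distinct entries, (\ref{eq:triple}) holds, and $E$ is an affine direction of rank $k$ at $0$. We bound the
dimension of its image under the map to $P=Q-\Delta_0$.

Fix $\Lambda$, $E=UV^T$ and the point (\ref{eq:member}) of ${\mathcal X}_k$, and complete $U$ to an invertible matrix
$[\,U\;\;U'\,]$. It remains to choose $\widetilde BU'$. By (\ref{eq:triple}), each of its $n-k$ columns solves a linear system
with a known right side and the coefficient matrix $(I_m\otimes V^T){\mathcal O}$. This matrix is determined by
$V^T\widetilde C$ and $\Lambda$, and has rank $mk$. So the remaining choices have dimension at most
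$(n-k)(N-mk)=m(n-k)^2$. Counting $E$, $\Delta_0$, $\Lambda$, the point of ${\mathcal X}_k$ and $\widetilde BU'$ in turn, we get
\[
	\dim{\mathcal I}\leq k(2n-k)+n^2+N+\left(Nk+N+\frac{k(k-1)}2\right)+m(n-k)^2.
\]
The invertible diagonal matrices $Z$ act by $(\widetilde B,\widetilde C)\mapsto(Z^{-1}\widetilde B,\widetilde CZ)$ without
changing $P$. The action is free, since the invertibility of ${\mathcal R}$ prevents $\widetilde B$ from having a zero row.
Also $Nk+m(n-k)^2=mn^2-mk(n-k)$. Hence the image has dimension at most
\[
	\dim{\mathcal I}-N\leq mn^2-mk(n-k)+n(n+m+2k).
\]
This is less than $mn^2$ for each of the finitely many $k$ that violate (\ref{eq:rank_poly}).
\end{proof}

\subsection{Main Result}

Suppose that $f\mapsto\Delta(f)$ is an affine formula, and let ${\mathcal E}$ be the image of its linear part. The formula is
injective, so $\dim{\mathcal E}=D$. Since $\chi(\Delta(f_0+th))=f_0+th$, every $E\in{\mathcal E}$ is an affine direction at
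every point $\Delta(f_0)$. We combine the rank bounds above with the theorem of Flanders \cite{Flanders}: \emph{a linear space of
complex $q\times p$ matrices with $q\leq p$, all of rank at most $k$, has dimension at most $kp$.}

An affine formula over a subfield of $\C$ is a polynomial identity, and so extends to $\C$. Moreover, the points over that
subfield of a proper algebraic subset of complex affine space lie in the zero set of a nonzero polynomial over the subfield.
It is therefore enough to prove nonexistence over $\C$.

\begin{theorem}[\textbf{Affine Formula for Matrix Polynomials}]\label{thm:poly}
Let $P$ be a generic monic $n\times n$ matrix polynomial of degree $m\geq2$ over an infinite field $\F$.
\begin{enumerate}
	\item[\bf (i)] If $n\geq4m^2+6m$, and in particular if $m\leq\frac12\sqrt n-1$, then $P$ has an affine formula
	(\ref{eq:formula}) over $\F$. It can be computed with a number of field operations polynomial in $mn$.
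	\item[\bf (ii)] If $\F\subseteq\C$, $n\geq25$ and $m\geq\sqrt n+11$, then $P$ has no affine formula.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem:affine} and Proposition \ref{prop:poly}. The computation consists of (\ref{eq:zi}), the
linear equations (\ref{eq:delta0}), the determinant and adjugate of $P+\Delta_0$, and the linear equations for the $g_i$ in
(\ref{eq:linear}).

For (ii), suppose that there is an affine formula, and put $\nu=\sqrt n\geq5$. The polynomial $\det P+c\in{\mathcal T}(P)$ has
simple roots for all but finitely many $c$. So the rank $k$ of every member of ${\mathcal E}$ satisfies
(\ref{eq:rank_poly}), that is,
\[
	\varphi(k):=\frac{mk(n-k)}n-(n+m+2k)\leq0.
\]
The function $\varphi$ is concave on $\R$, and $m\geq\nu+11$ gives
\begin{eqnarray*}
	\varphi(\nu)&=&m(\nu-2)-\nu^2-2\nu\;\geq\;7\nu-22\;>\;0,\\
	\varphi(n-3\nu)&=&m(3\nu-10)-3\nu^2+6\nu\;\geq\;29\nu-110\;>\;0.
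\end{eqnarray*}
Thus a member of ${\mathcal E}$ with rank at most $n-3\nu$ has rank less than $\nu$.

Let $\ell=\lceil3\nu\rceil$. The matrices of rank at most $n-\ell$ form an irreducible cone of codimension $\ell^2$. Its
intersection with ${\mathcal E}$ has a component ${\mathcal Y}$ of dimension at least $D-\ell^2$. Choose a smooth point $E_0$
of ${\mathcal Y}$ near which the rank is constant on ${\mathcal Y}$. This rank is less than $\nu$. Each tangent vector of
${\mathcal Y}$ at $E_0$ maps the kernel of $E_0$ into the range of $E_0$, so its rank is less than $2\nu\leq n-3\nu$.
The tangent vector also lies in ${\mathcal E}$, so its rank is in fact less than $\nu$. Flanders' theorem, applied to the
tangent space, gives
\[
	(\nu+11)(n-1)+1\leq D\leq\nu n+(3\nu+1)^2.
\]
This simplifies to $2\nu^2\leq7\nu+11$, which is false for $\nu\geq5$.
\end{proof}

\begin{theorem}[\textbf{Affine Formula for Static Output Feedback}]\label{thm:system}
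Let $(T,B,C)$ be a generic system with $N$ states, $q$ inputs and $p\geq q$ outputs over an infinite field $\F$.
\begin{enumerate}
	\item[\bf (i)] If $2\sqrt q\,\lceil N/q\rceil\leq p$, and in particular if $N\leq\frac12p\sqrt q-q$, then the system has an
	affine formula over $\F$. It can be computed with a number of field operations polynomial in $N+p$.
	\item[\bf (ii)] If $\F\subseteq\C$ and $N>p\sqrt q+p+q$, then the system has no affine formula.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $a=\lceil\sqrt q\,\rceil$. If $q\leq a(a-1)$, then $a-1+\lceil q/a\rceil\leq2(a-1)<2\sqrt q$. Otherwise
$q\geq a^2-a+1$, and $a-1+\lceil q/a\rceil=2a-1<2\sqrt q$. So (\ref{eq:count}) holds, and the construction in
Proposition \ref{prop:system} applies. It involves only matrix products, linear equations, and one characteristic polynomial
with its adjugate.

For (ii), suppose that there is an affine formula. By Proposition \ref{prop:rank_system}, every member of ${\mathcal E}$ has
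rank at most $pq/(N-p-q)<\sqrt q$. Flanders' theorem gives $N=\dim{\mathcal E}<p\sqrt q$, a contradiction.
\end{proof}

In the range of part (i) of either theorem, every target polynomial is attained by a matrix with entries in $\F$, whether or
not its roots lie in $\F$. For example, rational data lead to an exact rational gain. For an individual input, the construction
can be checked as it runs. If the matrices to be inverted are invertible and (\ref{eq:span}) holds, then the resulting formula is
correct.

\section{Finiteness of the Distance}\label{sec:distance}

Over $\R$ and $\C$, solutions continue to exist well after affine formulas have ceased to. For systems this is the content of
\cite{BB,Wang92}. We obtain the counterpart for matrix polynomials by adapting Wang's method, which linearizes the problem at a
degenerate gain at infinity \cite{Wang92,RSW,LK}.

\begin{theorem}\label{thm:solvable}
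Let $\F=\R$ or $\F=\C$, and let $2\leq m\leq n-1$. For a generic $P$, every $f\in{\mathcal T}(P)$ equals $\det(P+\Delta)$ for
some $\Delta\in\F^{n\times n}$.
\end{theorem}
\begin{proof}
Let $N=mn$. We use a fixed vector $u\in\F^n$ and a fixed matrix $W\in\F^{n\times(n-m)}$, both chosen below. Let $z$ be the
polynomial part of $\lambda^{2m-1}P^{-1}u$. Both $z$ and $\lambda^{2m-1}u-Pz$ have degree at most $m-1$. Let $S$ consist of the
$m$ coefficient vectors of $z$ followed by $W$, and assume that $S$ is invertible. Define $\Delta_0$ by
\[
	\Delta_0z=\lambda^{2m-1}u-Pz,\qquad\Delta_0W=0,
\]
and let $v^T$ be the last row of $S^{-1}$. Then $Q=P+\Delta_0$ satisfies $Q^{-1}u=\lambda^{1-2m}z$ and $v^TQ^{-1}u=0$.

Consider the polynomial map
\[
	\Psi(E,w,\theta):=\theta\det(Q+E)+w^T{\rm adj}(Q+E)\,u
\]
from $\F^{n\times n}\times\F^n\times\F$ to ${\mathcal L}:=\F\det P\oplus\Pi_{N-m}$. It vanishes at $(0,v,0)$, where its
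derivative is
\begin{equation}\label{eq:derivative}
	(\dot E,\dot w,\dot\theta)\mapsto\dot\theta\det Q+\lambda^{1-2m}\det Q\cdot\left(\dot w^Tz-v^TQ^{-1}\dot Ez\right).
\end{equation}
Suppose that this derivative maps onto ${\mathcal L}$. Then the image of $\Psi$ contains a neighborhood of zero. Given
$f\in{\mathcal T}(P)$, we can therefore solve $\Psi(E,w,\theta)=\delta f$ for some $\delta\neq0$. The coefficient of
$\lambda^N$ shows that $\theta=\delta$, and hence
\[
	f=\det\left(Q+E+\theta^{-1}uw^T\right).
\]
The invertibility of $S$ and the surjectivity of (\ref{eq:derivative}) define a Zariski open set of polynomials $P$. It remains
to choose $u$ and $W$ so that this set is nonempty.

Put $t=N-2m+1$. Consider the linear space of matrices $C=[\,c_0\;\dots\;c_{N-1}\,]$ with $c_t=\dots=c_{N-m-1}=0$ whose last
row vanishes in all columns $j\geq t$. We impose three open conditions: the columns $c_{N-m},\dots,c_{N-1}$ are independent,
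the last entry of $c_{t-1}$ is nonzero, and the matrix ${\mathcal O}$ of Lemma \ref{lem:model} is invertible. The first can be
met because $m\leq n-1$, and the second is immediate. For the third, take the rows of $C$ to be
\[
	\epsilon_{N-1}^T,\qquad\epsilon_{N-m}^T+\epsilon_{N-2m}^T,\qquad\epsilon_{N-(l-1)m-1}^T\quad(3\leq l\leq n).
\]
The rows other than the second contribute to ${\mathcal O}$ all $\epsilon_j^T$ with $j\geq N-m$ or $j<N-2m$. Modulo these, the
second row contributes the remaining $m$ basis vectors. So some $C$ satisfies all three conditions.

Let $P$ be the polynomial that Lemma \ref{lem:model} attaches to this $C$, and let $u=c_{N-m}$. Part (2) of the lemma gives
\[
	\lambda^{2m-1}P^{-1}u=\sum_{j=N-m}^{N-1}\lambda^{N-1-j}c_j=z.
\]
Choose $W$ so that $S$ is invertible and $v$ is the last standard basis vector. Then $\Delta_0=0$ and $Q=P$, and
(\ref{eq:derivative}) becomes
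\[
	\dot\theta\lambda^N+\lambda^t\dot w^Tz-\lambda^tv^TQ^{-1}\dot Ez.
\]
Since the coefficients of $z$ are independent, the second term yields $\lambda^t,\dots,\lambda^{N-m}$, and $\dot Ez$ is an
arbitrary polynomial vector of degree at most $m-1$. By part (1) of the lemma, the third term therefore yields
\[
	\lambda^tv^TC(\lambda I-J)^{-1}\epsilon_j=\sum_{i=j}^{t-1}(v^Tc_i)\,\lambda^{t+j-1-i},\qquad0\leq j<t.
\]
This polynomial lies in $\Pi_{t-1}$, and its lowest term is $(v^Tc_{t-1})\lambda^j\neq0$. So these $t$ polynomials span
$\Pi_{t-1}$, and the derivative is onto.
\end{proof}

The range of $m$ is within two of the best possible. For $n\geq2$, the necessary condition $m(n-1)+1\leq n^2$ is equivalent to
$m\leq n+1$.

\begin{corollary}[\textbf{Number of Eigenvalues that can be Specified}]
Let $P$ be a generic complex monic matrix polynomial with $2\leq m\leq n-1$. The distance $\tau_r({\mathbb S})$ is finite for
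every nonempty ${\mathbb S}$ if and only if $r\leq m(n-1)+1$. For such $r$, if also $n\geq4m^2+6m$, then for every
$\mu\in{\mathbb S}^r$
\[
	\tau_r({\mathbb S})\leq\min\Big\{\|\Delta(f)\|_2\;\;\Big|\;\;f\in{\mathcal T}(P),\;\;
	\prod_{i=1}^r(\lambda-\mu_i)\text{ divides }f\Big\},
\]
where $\Delta(f)$ is the affine formula of Theorem \ref{thm:poly}. The right side is a feasible convex problem.
\end{corollary}
\begin{proof}
If $r\leq D=m(n-1)+1$, subtract from $\det P$ its remainder on division by $\prod_i(\lambda-\mu_i)$. The result lies in
${\mathcal T}(P)$, and Theorem \ref{thm:solvable} applies to it. If $r>D$, take ${\mathbb S}=\{\mu\}$, where $\mu$ is not a root
of the $D$th derivative of $\det P$. All members of ${\mathcal T}(P)$ have this same derivative, so none has $\mu$ as a root of
multiplicity $r$ or more. Finally, the displayed problem minimizes the norm of an affine function subject to linear constraints.
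\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A System with Eight States}
For $N=8$, $p=6$ and $q=4$, condition (\ref{eq:count}) holds with $a=e=2$. The system used in the proof of
Proposition \ref{prop:system} can be taken as
\[
	T=J,\qquad B=[\,\epsilon_0\;\epsilon_2\;\epsilon_4\;\epsilon_6\,],\qquad
	C=[\,\epsilon_0\;\epsilon_1\;\epsilon_7\;\epsilon_6\;\epsilon_3\;\epsilon_2\,]^T.
\]
Here $y=(1,\lambda,\lambda^4,\lambda^5)^T$, and $f=\lambda^8+\sum_{j<8}f_j\lambda^j$ is assigned by
\[
	\Delta(f)=\left[\begin{array}{cccccc}
	0&0&f_0&f_1&f_4&f_5\\0&0&f_2&f_3&f_6&f_7\\0&0&0&0&0&0\\0&0&0&0&0&0\end{array}\right].
\]
This gain has rank two in general, but its $2\times2$ minors do not enter $\chi$. By the proposition, a generic system of this
size has a formula of the same kind.

\subsection{Sizes of the Ranges}
For $p=q=400$, gains of rank one cover $N\leq400$, and Kimura's condition covers $N\leq799$. A generic real system has an
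affine formula for $N\leq4000$ and has none for $N>8800$. By Wang's theorem its poles can still be placed for all $N<160000$.

Theorem \ref{thm:poly} applies to generic quadratic polynomials from $n=28$ on, and to generic cubic polynomials from $n=54$ on.
In the quadratic case the formula attains every spectrum whose sum is $-{\rm tr}\,A_1$, provided that the corresponding
characteristic polynomial has its coefficients in $\F$.

\section{Concluding Remarks}

For generic data, the specification of eigenvalues by a constant perturbation reduces to linear equations up to a threshold. Its
order is $m\approx\sqrt n$ for matrix polynomials and $N\approx p\sqrt q$ for systems. Over subfields of $\C$ these orders
cannot be improved by any affine formula.

Three questions remain. The sufficient and the necessary conditions differ asymptotically by a factor of two, and we do not know
the exact constant. The nonexistence proofs concern affine formulas only, so a rational formula might reach further. Lastly, the
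constructions are exact but algebraic. We have not estimated their conditioning, nor how close the upper bound of
Section \ref{sec:distance} comes to $\tau_r({\mathbb S})$.

\appendix

\section{Proof of the dimension estimate}

We prove Lemma \ref{lem:cone}. The argument adapts the isotropy argument behind the theorem that the global nilpotent cone is
Lagrangian, due to Laumon \cite{Laumon}; see also \cite{Ginzburg}. That theorem itself is not needed.

\begin{proof}
The set ${\mathcal X}_k$ is a closed cone, so each of its components contains the origin. Imposing the $N$ equations
$y_i^Tx_i=0$ therefore lowers its dimension by at most $N$. On the resulting set ${\rm tr}\,H=0$, so $\det(I+tH)=1$ and $H$ is
nilpotent. It suffices to show that an irreducible variety ${\mathcal M}$ of tuples $\xi=(x_i,y_i)_i$ with nilpotent $H$ has
dimension at most $Nk+k(k-1)/2$.

The matrix $H$ is nilpotent over the field of rational functions on ${\mathcal M}\times{\mathbb P}^1$. So there is a complete
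flag $0={\mathcal F}_0\subset\dots\subset{\mathcal F}_k$ over that field with
\begin{equation}\label{eq:flag}
	H{\mathcal F}_j\subseteq{\mathcal F}_{j-1},\qquad1\leq j\leq k.
\end{equation}
This flag is a rational map from ${\mathcal M}\times{\mathbb P}^1$ to the flag variety, which is projective and has dimension
$k(k-1)/2$. Over the smooth part of ${\mathcal M}$, the indeterminacy locus has codimension at least two, and so projects to a
proper closed subset. After replacing ${\mathcal M}$ by a dense open subset, we may assume that ${\mathcal M}$ is smooth and that
${\mathcal F}(\xi,\lambda)$ is defined on all of ${\mathcal M}\times{\mathbb P}^1$. By continuity, (\ref{eq:flag}) holds at
$\lambda=\lambda_i$ with $x_iy_i^T$ in place of $H$, and at $\lambda=\infty$ with $\lim\lambda H$ in place of $H$.

Fix $i$ and $\xi$, and let $j$ be the largest index for which $y_i^T$ annihilates ${\mathcal F}_j(\xi,\lambda_i)$. If $j<k$,
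then (\ref{eq:flag}) for the index $j+1$ shows that $x_i\in{\mathcal F}_j(\xi,\lambda_i)$. This is also true if $j=k$. Hence
for some $j$
\begin{equation}\label{eq:level}
	x_i\in{\mathcal F}_j(\xi,\lambda_i),\qquad y_i^T{\mathcal F}_j(\xi,\lambda_i)=0.
\end{equation}
For each $j$ this is a closed condition on $\xi$. As ${\mathcal M}$ is irreducible, a single $j=j(i)$ serves for all $\xi$.

Now take a holomorphic curve in ${\mathcal M}$ along which ${\mathcal F}(\xi,\infty)$ is constant, and denote derivatives along
the curve by dots. Locally on ${\mathcal M}\times{\mathbb P}^1$, choose a holomorphic invertible matrix $g$ whose first $j$
columns span ${\mathcal F}_j$ for each $j$. Put $\Omega=\dot gg^{-1}$ and, at a fixed point of the curve,
\[
	\psi(\lambda):={\rm tr}\left(H(\lambda)\Omega(\lambda)\right).
\]
Any other choice of $g$ has the form $gR$ with $R$ upper triangular. It changes $\psi$ by
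${\rm tr}(g^{-1}Hg\,\dot RR^{-1})$, which is zero because $g^{-1}Hg$ is strictly upper triangular. So $\psi$ is a
well-defined meromorphic function on ${\mathbb P}^1$. Its poles are at most simple and lie among the $\lambda_i$, with residues
$y_i^T\Omega(\lambda_i)x_i$.

The flag at infinity does not move, so $g^{-1}\dot g$ is upper triangular there. Hence $\lambda\psi(\lambda)\to0$ as
$\lambda\to\infty$, and the residues of $\psi$ sum to zero. Differentiating the first relation in (\ref{eq:level}) gives
$\dot x_i-\Omega(\lambda_i)x_i\in{\mathcal F}_j(\xi,\lambda_i)$. By the second relation,
\[
	\sum_{i=1}^Ny_i^T\dot x_i=\sum_{i=1}^Ny_i^T\Omega(\lambda_i)x_i=0.
\]

Thus the one-form $\sum_iy_i^Tdx_i$ vanishes on the smooth part of each fiber of the map $\xi\mapsto{\mathcal F}(\xi,\infty)$.
So does its exterior derivative, which is a nondegenerate two-form on $\C^{2Nk}$. Each fiber therefore has dimension at most $Nk$,
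and $\dim{\mathcal M}\leq Nk+k(k-1)/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ackermann} J. Ackermann, Der Entwurf linearer Regelungssysteme im Zustandsraum, \emph{Regelungstechnik} 20 (1972), 297--300.

\bibitem{BP} F. M. Brasch and J. B. Pearson, Pole placement using dynamic compensators, \emph{IEEE Trans. Automat. Control} 15 (1970), 34--43.

\bibitem{BB} R. W. Brockett and C. I. Byrnes, Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint, \emph{IEEE Trans. Automat. Control} 26 (1981), 271--284.

\bibitem{DB} B. Das and S. Bora, Nearest matrix polynomials with a specified elementary divisor, arXiv:1911.01299.

\bibitem{Davison} E. J. Davison, On pole assignment in linear systems with incomplete state feedback, \emph{IEEE Trans. Automat. Control} 15 (1970), 348--351.

\bibitem{Flanders} H. Flanders, On spaces of linear transformations with bounded rank, \emph{J. London Math. Soc.} 37 (1962), 10--16.

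\bibitem{Fu} M. Fu, Pole placement via static output feedback is NP-hard, \emph{IEEE Trans. Automat. Control} 49 (2004), 855--857.

\bibitem{Ginzburg} V. Ginzburg, The global nilpotent variety is Lagrangian, \emph{Duke Math. J.} 109 (2001), 511--519.

\bibitem{GLR} I. Gohberg, P. Lancaster and L. Rodman, \emph{Matrix Polynomials}, Academic Press, 1982.

\bibitem{GR} E. Gorla and J. Rosenthal, Pole placement with fields of positive characteristic, arXiv:0912.2932.

\bibitem{KM} M. Karow and E. Mengi, Matrix polynomials with specified eigenvalues, arXiv:1206.6967.

\bibitem{Kimura} H. Kimura, Pole assignment by gain output feedback, \emph{IEEE Trans. Automat. Control} 20 (1975), 509--516.

\bibitem{Konigorski} U. Konigorski, Parametric eigenvalue assignment by constant output feedback -- a cascaded approach, \emph{at -- Automatisierungstechnik} (2020), doi:10.1515/auto-2020-0050.

\bibitem{Laumon} G. Laumon, Un analogue global du c\^one nilpotent, \emph{Duke Math. J.} 57 (1988), 647--671.

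\bibitem{LK} J. Leventides and N. Karcanias, Global asymptotic linearisation of the pole placement map: a closed-form solution for the constant output feedback problem, \emph{Automatica} 31 (1995), 1303--1309.

\bibitem{NP} V. Noferini and F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.

\bibitem{Rosenthal} J. Rosenthal, New results in pole assignment by real output feedback, \emph{SIAM J. Control Optim.} 30 (1992), 203--211.

\bibitem{RSW} J. Rosenthal, J. M. Schumacher and J. C. Willems, Generic eigenvalue assignment by memoryless real output feedback, \emph{Systems Control Lett.} 26 (1995), 253--260.

\bibitem{Wang91} X. Wang, On output feedback via Grassmannians, \emph{SIAM J. Control Optim.} 29 (1991), 926--935.

\bibitem{Wang92} X. Wang, Pole placement by static output feedback, \emph{J. Math. Systems Estim. Control} 2 (1992), 205--218.

\end{thebibliography}

\end{document}
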